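# Saliency-Guided Mixup Makes Factorization Machines Confirm Their Own Guesses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Factorization machines (FMs) must often score pairs of features that never occur together in training. Wu et al. proposed SMFM for this purpose. It mixes training samples so that such pairs meet, and trains on the most salient of $p$ mixed candidates. However, saliency is computed by the model being trained, and the effect of this feedback has not been determined. We analyze the expected training dynamics and show that SMFM confirms its own guesses when clicks are rare. First, there is a critical click rate, about 12.3% for $p=10$ and uniform mixing. On pure noise, SMFM shrinks a nearly constant model above this rate and amplifies it below. Second, we compute the range of true effects for which a sparse feature keeps its initial sign forever. At a 5% click rate, it includes a feature that doubles the click probability. Finally, we find what SMFM learns about two rare features that never meet. When labels are independent coin flips with small probability $q$, it has an equilibrium that gives the unseen pair a click probability of $1-\Theta(q^3)$, whereas ordinary Mixup returns exactly $q$. Clipping the saliency at zero removes the mechanism behind this equilibrium.

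## 1 Introduction

Recommender systems predict clicks from sparse categorical features, and most pairs of these features are never observed together. Factorization machines [2] assign such a pair the inner product of two embeddings. No training sample tests that value directly.

Wu et al. [1] addressed these *non-interactive* pairs with Mixup [3]. Their first method, MixFM, adds convex combinations of training samples to the data. Their second, SMFM, generates $p$ combinations for each sample and keeps the one with the largest saliency. They interpret this selection as adversarial training, and argue on that basis that SMFM generalizes at least as well as MixFM.

These two ideas interact. Mixed samples are the only direct evidence about a non-interactive pair, and in SMFM the current model decides which mixed samples it sees. We therefore ask:

> *If the model holds a false belief about a feature or an unseen pair, does saliency selection show it the samples that would correct that belief?*

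When clicks are rare, it can hide them. Among non-click candidates with predicted probability below 21.8%, the most salient is the one the model already fits best. An overrated pair is thus withheld when its label is negative, but shown when one of its parents is a click. Its score rises, and it is withheld more reliably.

Our contributions are as follows.

- We identify a critical click rate at which saliency selection changes from shrinking a model to amplifying it. For uncorrelated features, it does not depend on their distribution, their number or the embedding size (Theorem 5.1).
- We give an explicit interval of true click probabilities on which the learned sign of a sparse feature is set by initialization (Theorem 5.2).
- We prove that SMFM drives a sufficiently overrated non-interactive pair to the interaction $4\ln(1/q)+O(1)$. Random selection, loss selection and clipped saliency all push it back (Theorem 5.3).
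- We show that this produces a false equilibrium when a rare user and a rare item are attached to any connected user–item graph. In a two-feature FM, arbitrarily small initializations reach the false prediction (Theorems 5.4 and 5.5).

## 2 Related work

Carratino et al. [4] and Zhang et al. [5] described Mixup as a data-dependent regularizer, and the theory in [1] adapts [5] to MixFM. Chidambaram et al. [6] constructed data on which Mixup misclassifies training points. Liu et al. [7] showed that long training can overfit the label noise that mixing introduces. Teney et al. [8] observed that pairing samples by class or domain resamples the data. In these analyses the distribution of mixed samples does not depend on the model, so the feedback studied here is absent.

Selection by the model is best understood when the criterion is the loss. Gong et al. [9] showed that keeping the worst of several Gaussian perturbations acts as a gradient-norm penalty, which resembles the shrinking phase of Theorem 5.1. The closest earlier work is by Shah et al. [10]. They studied SGD on the lowest-loss of $k$ samples, and showed that it follows a nonconvex surrogate in which outliers can create spurious minima. More recently, Cui et al. [11] derived high-dimensional dynamics for online sample selection. Saliency is not a monotone function of the loss, and these results do not cover it. The false states found below need no outliers.

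Our equilibria are first-order versions of the performatively stable points of Perdomo et al. [12]. The idea that a false belief survives by preventing its own test comes from self-confirming equilibrium [13], and Jehiel and Satpathy [14] found both corrective and reinforcing selection feedback in a model of economic choice. We also borrow the rare-click limit from Owen [15]. To our knowledge, the dynamics of SMFM have not been analyzed before.

## 3 Preliminaries

### 3.1 Factorization Machines

An FM with embeddings $v_i\in\mathbb R^d$ gives $x\in\mathbb R^m$ the *score*

$$f(x)=w_0+\sum_{i=1}^m w_ix_i+\sum_{i<j}\langle v_i,v_j\rangle x_ix_j .$$

It predicts a click with probability $\sigma(f(x))$, where $\sigma(z)=1/(1+e^{-z})$. The loss is $\mathcal L(z,y)=\ln(1+e^z)-yz$. Samples $(x,y)$ come from a distribution $\mathcal D$ with bounded $x$ and $y\in\{0,1\}$.

### 3.2 Saliency-Guided Mixup

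Fix $p\ge2$. A *draw* consists of $p+1$ independent *parents* from $\mathcal D$: an *anchor* $(x^0,y^0)$ and *partners* $(x^1,y^1),\dots,(x^p,y^p)$. With independent weights $u_j$ uniform on $[0,\frac12]$, its *candidates* are

$$\tilde x^j=(1-u_j)x^0+u_jx^j,\qquad \tilde y^j=(1-u_j)y^0+u_jy^j .$$

This is the mixing rule of [1] with a $\mathrm{Beta}(1,1)$ coefficient. SMFM keeps a candidate $J$ that maximizes $s(f(\tilde x^j),\tilde y^j)$, where

$$s(z,y)=\frac{\partial\mathcal L}{\partial z}\cdot z=(\sigma(z)-y)z. \tag{1}$$

MixFM corresponds to choosing $J$ uniformly.

Eq. (1) is the formula that [1] gives for computing saliency. It is equated there with gradient times input, but for a general FM the two differ. Our results concern Eq. (1).

## 4 Methodology

This section defines the training dynamics and describes which candidate is kept.

### 4.1 Expected Training Dynamics

As in the default setting of [1], raw and mixed samples have equal weight. For a function $h$, define

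$$G_f(h)=\mathbb E\Big[(\sigma(f(x^0))-y^0)\,h(x^0)+(\sigma(f(\tilde x^J))-\tilde y^J)\,h(\tilde x^J)\Big]. \tag{2}$$

This is the derivative of the training loss in direction $h$, with the selected data held fixed.

**Definition 4.1.** A *trajectory* of SMFM is an absolutely continuous curve of parameters $\theta$ with $\dot\theta=-G_f(\nabla_\theta f)$ at almost every time. Ties in saliency may be broken by any randomized, time-dependent rule. An *equilibrium* is a constant trajectory.

The set of possible velocities is convex and compact. It is upper semicontinuous in $\theta$, because integrating a bounded compact-valued correspondence preserves this property [16]. It also grows at most linearly, so trajectories exist for all time [17].

### 4.2 The Selected Candidate

Let $z^*\approx-1.2785$ solve $1+z\sigma(-z)=0$, and let $\pi^*=\sigma(z^*)\approx0.21781$.

**Lemma 4.2.** The function $s(z,0)$ is strictly decreasing for $z<z^*$ and strictly increasing for $z>z^*$. For $z<0$, the function $s(z,1)$ is strictly decreasing in $z$, and $s(z,y)$ is strictly increasing in $y$.

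A constant negative model therefore keeps a candidate with the largest label $Y=\max_j\tilde y^j$. For independent Bernoulli$(q)$ labels, write

$$\bar q=1-q,\qquad b_k=\binom pk q^k\bar q^{\,p-k},\qquad \pi=\tfrac12(q+\mathbb EY),\qquad c=\sigma^{-1}(\pi).$$

Thus $\pi$ is the mean label on which that model is trained.

**Lemma 4.3.** We have

$$\pi=q+\frac{\bar q}{4}\left(1-\frac{1-\bar q^{\,p+1}}{(p+1)q}\right)-\frac{q\bar q^{\,p}}{4(p+1)}. \tag{3}$$

In particular, $\pi=aq+O(q^2)$ with $a=1+\frac p8-\frac1{4(p+1)}$. The function $\pi(q)$ is strictly increasing, so a unique *critical click rate* $q_c$ satisfies $\pi(q_c)=\pi^*$. The inequality

$$\pi\bar q^{\,p+1}>(1-\pi)\,q\sum_{k\ge2}b_k \tag{4}$$

holds for all sufficiently small $q$. For $p=10$, the default in [1], we have $0.123<q_c<0.124$, and (4) holds for every $q<q_c$.

## 5 Theoretical Results

We consider nearly constant models first, then single features, and finally non-interactive pairs. The proofs are in Section 7.

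### 5.1 The Critical Click Rate

Let $\Gamma=\sum_{i\ge1}w_i^2+\frac12\sum_i\|v_i\|^2$ measure the size of the nonconstant parameters.

**Theorem 5.1.** Let $y$ be Bernoulli$(q)$ and independent of $x$, and let the coordinates of $x$ be centered and pairwise uncorrelated. In each case below there are $\epsilon,\kappa>0$, depending only on $p$ and $q$, such that the inequality holds whenever $|f-c|\le\epsilon$ on the convex hull of the data.

(a) If $q<q_c$ and (4) holds, then $\dot\Gamma\ge\kappa\,\mathbb E|f(x)-w_0|$.

(b) If $q>q_c$ and $\pi<\frac12$, then $\dot\Gamma\le-\kappa\,\mathbb E|f(x)-w_0|$.

**Remark 1.** For $p=10$ the transition is exactly at $q_c$. Below it, every small spurious pattern makes $\Gamma$ grow, although the labels carry no information. The protocol of [1] samples two negatives per positive. This gives $q=\frac13$ and $\pi\approx0.455$, which is on the shrinking side.

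### 5.2 Signs Fixed by Initialization

We next allow a true signal. Suppose that $x$ is the unit vector $e_i$ with probability $\mu_i>0$, and is $0$ otherwise. The click probability is $r_i$ at $e_i$ and $q$ at $0$. Define

$$A=\frac{q+\mathbb EY^2-2\pi^2}{q\bar q},\qquad \alpha_k=\frac{k}{2(k+1)},\qquad \beta_k=\frac{(k-1)(k+2)}{4(k+1)}.$$

For $\gamma\in\{\alpha,\beta\}$, put $\tau_\gamma(r)=\pi(1-r)\bar q^{\,p}\gamma_p-(1-\pi)r\sum_{k\ge2}b_k\gamma_k$, and let

$$I=\{r\in(0,1):\ -\tau_\alpha(r)<A(r-q)<\tau_\beta(r)\}. \tag{5}$$

This is an open interval. It contains $q$ when (4) holds, since $\alpha_k$ and $\beta_k$ increase with $k$.

**Theorem 5.2.** Let $q<q_c$ and let $I'\subset I$ be compact. There is $\epsilon>0$ such that, for every $\zeta>0$, the following holds once $\sum_i\mu_i$ is small enough. On every trajectory with $|w_0(0)|\le1/\zeta$, every feature with $r_i\in I'$ and $|w_i(0)|\ge\zeta$ satisfies

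$$\operatorname{sign}w_i(t)=\operatorname{sign}w_i(0)\ \text{ for all }t,\qquad \liminf_{t\to\infty}|w_i(t)|\ge\epsilon .$$

Neither $\epsilon$ nor the bound on $\sum_i\mu_i$ depends on $m$, $d$ or the embeddings.

**Remark 2.** The proof shows that the endpoints of $I$ are exactly where zero stops repelling $w_i$ from one side. For $p=10$ and $q=0.05$, we get $\pi\approx0.1006$, $A\approx2.371$ and $I\approx(0.039,0.105)$. A feature that doubles the click rate can thus keep a negative weight despite unlimited data. As $q\to0$, the interval $I/q$ tends to about $(0.63,2.99)$. For general $p$, the upper end of this limit is asymptotic to $3p/8$, so more candidates lock in larger errors.

### 5.3 Non-Interactive Pairs

Let $x\in[0,1]^m$, and let $x_1,x_2$ be binary features that are never both active in $\mathcal D$. Denote their frequencies by $\mu_1,\mu_2>0$. Write $\phi(x)=x_1x_2$ and $L=4\ln(1/q)$. The next theorem allows arbitrary other features and an arbitrary function $f_0$ for the rest of the model.

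**Theorem 5.3.** Suppose that $q/K\le\Pr(y=1\mid x)\le Kq$ and $\mu_1,\mu_2\le q^{1/(p-1)}$. Let $f=f_0+W\phi$, where $|f_0-\ln q|\le B$ on all candidates. There are $C$ and $q_0>0$, depending only on $p,K,B$, such that for $q\le q_0$:

(a) Under saliency selection,

$$G_f(\phi)\le-\frac{q\mu_1\mu_2}{C}\ \text{ if }C\le W\le L-C,\qquad G_f(\phi)\ge q\mu_1\mu_2\ \text{ if }W\ge L+C .$$

(b) Suppose instead that, in every draw without clicks, the selection rule keeps a highest-scoring candidate with probability at least $1/p$. Then $G_f(\phi)\ge q\mu_1\mu_2$ for all $W\ge C$.

**Remark 3.** Once $W$ exceeds a constant, SMFM pushes it toward $L$. Part (b) covers MixFM and selection by loss [9]. It also covers the clipped saliency $\max(s,0)$ with uniformly broken ties, so a small change to SMFM removes this drift.

Theorem 5.3 assumes that the rest of the model stays bounded. We now prove this for a broad class of data. Let $P_0,P_1,P_2$ be distributions with finite supports $S_0,S_1,S_2\subset[0,1]^m$, on which $(x_1,x_2)$ equals $(0,0)$, $(1,0)$ and $(0,1)$, respectively. Assume that

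$$S_k-S_k\subset\operatorname{span}(S_0-S_0),\qquad k=1,2. \tag{6}$$

Let $\mathcal A$ be the affine hull of the three supports. An *unseen point* is any $x^*\in\mathcal A\cap[0,1]^m$ with $x_1^*=x_2^*=1$.

For example, let $S_0$ be the one-hot encoded edges of any connected user–item graph. Let $S_1$ record a new user with some old items, and let $S_2$ record a new item with some old users. Connectivity gives (6), and the new user paired with the new item is an unseen point.

**Theorem 5.4.** Let $x\sim(1-2\mu)P_0+\mu P_1+\mu P_2$, let $y$ be an independent Bernoulli$(q)$ variable, and let $d\ge m$. There is $C'$, independent of $q$ and $\mu$, with the following property. For all sufficiently small $q$, and then all sufficiently small $\mu$, SMFM has an equilibrium with

$$|f(x)-\ln q|\le C'\ \text{ on the data},\qquad |f(x^*)-3\ln(1/q)|\le C'\ \text{ at every unseen point}. \tag{7}$$

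If the pairwise coefficients are trained directly instead of through embeddings, all trajectories from a nonempty open set eventually satisfy (7) forever. In contrast, every minimizer of the MixFM objective has $\sigma(f(x^*))=q$.

Finally, we follow the factorized dynamics from initialization in the smallest instance.

**Theorem 5.5.** Let $m=2$ and $d\ge1$. Let $x$ equal $e_1$ or $e_2$ with probability $\mu$ each and $0$ otherwise, with independent Bernoulli$(q)$ labels. Fix an initialization. For all sufficiently small $q$, and then all sufficiently small $\mu$, every trajectory satisfies the following at all large times.

(a) If $w_1$, $w_2$ and $\langle v_1,v_2\rangle$ start positive, then $|f(1,1)-3\ln(1/q)|\le C''$, where $C''$ depends only on $p$.

(b) If they start negative and $p=10$, then $\sigma(f(1,1))<q$.

**Remark 4.** Under independent centered Gaussian initialization of any scale, each of these sign patterns has probability $1/8$. The same data thus lead to a prediction of $1-\Theta(q^3)$ or to one below $q$. Since MixFM's optimum is exactly right here, SMFM does not always generalize as well as MixFM.

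## 6 Conclusion

We showed that saliency selection can protect an FM's errors when clicks are rare. It amplifies noise below a critical click rate, preserves wrong signs against substantial evidence, and can make the model nearly certain about a pair it has never observed. Clipping the saliency removes the drift responsible for the last effect.

The results concern expected gradient flow with uniform mixing and no weight decay, and Section 5.3 is asymptotic in the click rate. We ran no experiments. Stability in Theorem 5.4 is proved for directly trained coefficients, while for embeddings the false prediction is shown to be reached only in the setting of Theorem 5.5. Extending this to general data and to Adam remains open.

## 7 Detailed Proofs

**Proof of Lemma 4.2.** We have $\partial_ys=-z$ and

$$\partial_zs(z,0)=\sigma(z)\,(1+z\sigma(-z)),\qquad \partial_zs(z,1)=-\sigma(-z)\,(1-z\sigma(z)).$$

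On $z<0$, the factor $1+z\sigma(-z)$ increases from $-\infty$ to $1$. It is positive on $z\ge0$. The claims follow. ∎

**Proof of Lemma 4.3.** Suppose that $k$ partners click. If the anchor does not click, $Y$ has mean $k/(2(k+1))$. If it does, then $Y=1$ unless $k=0$, in which case $Y$ has mean $1-1/(2(p+1))$. The identity

$$\sum_k\frac{b_k}{k+1}=\frac{1-\bar q^{\,p+1}}{(p+1)q}$$

gives (3) and its expansion. Since $Y$ is nondecreasing in every label, $\pi$ increases strictly from $0$ to $1$.

As $\pi\ge q$, inequality (4) follows from $\bar q^{\,p}>\sum_{k\ge2}b_k$, which holds for small $q$.

Now let $p=10$. Eq. (3) gives $\pi(0.123)\approx0.21770$ and $\pi(0.124)\approx0.21912$, which locates $q_c$. For $q\le0.1$ we have $\bar q^{10}>0.34$ and $\sum_{k\ge2}b_k<0.27$, so (4) holds. For $0.1\le q\le0.124$ we have $\pi>0.18$, $\bar q^{11}>0.233$ and $\sum_{k\ge2}b_k<0.36$. The left side of (4) then exceeds $0.041$, and the right side is below $0.037$. ∎

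We will repeatedly use the following observation. Almost surely, several candidates share the largest label only in two cases: no parent clicks, so that all $p$ candidates have label $0$; or the anchor and $k\ge2$ partners click, so that $k$ candidates have label $1$. We call these the *label ties*.

**Proof of Theorem 5.1.** Write $h=f-w_0=l+Q$, with $l$ linear and $Q$ quadratic. Since $l$ has degree one in $w$ and $Q$ has degree two in the embeddings, $\dot\Gamma=-2G_f(h)$.

Put $\Phi(x,x')=\sum_{i\ne k}\langle v_i,v_k\rangle x_ix'_k$ and $h_j=h(\tilde x^j)$. Then

$$h_j=(1-u_j)l(x^0)+(1-u_j)^2Q(x^0)+u_jl(x^j)+u_j^2Q(x^j)+u_j(1-u_j)\Phi(x^0,x^j).$$

By assumption, $l$ and $Q$ have mean zero, and $\Phi$ has mean zero in each argument. Hence $h_j$ has mean zero given all labels and weights. Also $w_0=\mathbb Ef$, so $|h|\le2\epsilon$. Let $N=\mathbb E|l|+\mathbb E|Q|+\mathbb E|\Phi|$, which is at least $\mathbb E|h(x)|$.

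*The spread of the candidates.* Let $D_k=-\mathbb E\min_{j\le k}h_j$. These numbers are nondecreasing, and $D_2=\frac12\mathbb E|h_1-h_2|$. Conditioning on $(u_1,x^1)$ and applying Jensen's inequality gives

$$2D_2\ge\mathbb E|u_1l(x^1)+u_1^2Q(x^1)|\ge\kappa_1(\mathbb E|l|+\mathbb E|Q|),$$

where $\kappa_1>0$ is absolute, by equivalence of norms on $\operatorname{span}(u,u^2)$. Conditioning on $x^0$ as well gives

$$2D_2\ge\tfrac16\mathbb E|\Phi|-2(\mathbb E|l|+\mathbb E|Q|).$$

Together these yield $D_2\ge\kappa_2N$ for an absolute $\kappa_2>0$.

*Reduction to the largest label.* Let $H$ be the maximum of $|h|$ on the segments from $x^0$ to the partners. It depends only on the features, and satisfies $H\le2\epsilon$ and $\mathbb EH\le2pN$. Let $J_0$ be a most salient candidate among those with label $Y$, chosen equal to $J$ when possible.

Take $\epsilon<\min(|c|/2,|c-z^*|)$. On the relevant scores, $\partial_ys\ge|c|/2$ and $|\partial_zs|\le2$. Thus $J\ne J_0$ requires two unequal mixed labels within $8H/|c|$ of each other. Given the parents, a difference of mixed labels is either identically zero or has density at most $2$. Therefore $\Pr(J\ne J_0\mid\text{features})=O(H)$.

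Replacing $J$ by $J_0$ in (2) now costs $O(\mathbb EH^2)$, and replacing $\sigma(f)$ by $\pi$ costs $O(\epsilon\,\mathbb EH)$. The raw term then has mean zero, so

$$G_f(h)=\mathbb E[(\pi-Y)h_{J_0}]+O(\epsilon N).$$

All implied constants depend only on $p$ and $q$.

*The label ties.* Outside the label ties, $J_0$ is determined by labels and weights, and the contribution is zero. In case (a), Lemma 4.2 shows that both kinds of tie go to the lowest score. Hence

$$\mathbb E[(\pi-Y)h_{J_0}]=-\pi\bar q^{\,p+1}D_p+(1-\pi)q\sum_{k\ge2}b_kD_k\le-\Big(\pi\bar q^{\,p+1}-(1-\pi)q\sum_{k\ge2}b_k\Big)D_2 .$$

In case (b), the tie at label $0$ goes to the highest score. The first term becomes $\pi\bar q^{\,p+1}\mathbb E\max_jh_j\ge\pi\bar q^{\,p+1}D_2$, and the second remains nonnegative. Since $D_2\ge\kappa_2N$, a sufficiently small $\epsilon$ proves both cases. ∎

**Proof of Theorem 5.2.** Let $\rho=\sum_i\mu_i$. With probability $1-O(\rho)$, every parent has $x=0$. Hence

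$$\dot w_0=2(\pi-\sigma(w_0))+O(\rho)\quad\text{for }w_0<0,$$

and the same expression is an upper bound for $w_0\ge0$. For any $\epsilon>0$ and small enough $\rho$, the intercept therefore enters $[c-\epsilon,c+\epsilon]$ by a time $T$ independent of $\rho$, and stays there.

Draws containing $e_i$ and a second nonzero parent have probability $O(\mu_i\rho)$. In the other draws containing $e_i$, the interaction term vanishes. Since the integrand of $G_f(x_i)$ is bounded,

$$\dot w_i=\mu_i\big(\Delta(w_0,w_i,r_i)+O(\rho)\big). \tag{8}$$

Here $\Delta$ is a sum over the $p+1$ positions. Each term is minus the expected integrand of $G_f(x_i)$, given that this position holds $e_i$ and all others hold $0$.

We compute the limits $\Delta_\pm(r)$ as $(w_0,w_i)\to(c,0^\pm)$. By Lemma 4.2 and dominated convergence, the limiting rule keeps the largest label. It breaks label ties toward the smallest *exposure* $\tilde x_i$ if $w_i>0$, and toward the largest if $w_i<0$. The convergence is uniform in $r$, because $r$ enters only through the bounded likelihood ratio

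$$\ell(y)=1+\frac{(r-q)(y-q)}{q\bar q}$$

of one parent's label.

First suppose that label ties are broken uniformly. Summing exposure times likelihood ratio over positions gives $\ell(y^0)$ for the raw sample and $\ell(Y)$ for the mixed one. The resulting value is

$$\mathbb E[(y^0-\pi)\ell(y^0)+(Y-\pi)\ell(Y)]=A(r-q).$$

It remains to correct for ties. In a tie among $k\ge2$ candidates, the expected exposure summed over positions is $1$ under uniform selection.

- If the smallest exposure wins, a partner holding $e_i$ is never selected. The sum is $1-\mathbb E\max_{j\le k}u_j=1-\alpha_k$.
- If the largest exposure wins, a tied partner holding $e_i$ is always selected. The sum is $1-\mathbb E\min_{j\le k}u_j+k/4=1+\beta_k$.

The tie at label $0$ has weight $(1-r)\bar q^{\,p}$ and residual $-\pi$. A tie of size $k$ at label $1$ has weight $rb_k$ and residual $1-\pi$. Therefore

$$\Delta_+(r)=A(r-q)+\tau_\alpha(r),\qquad \Delta_-(r)=A(r-q)-\tau_\beta(r).$$

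By (5), $r\in I$ exactly when $\Delta_-(r)<0<\Delta_+(r)$. So there are $\epsilon,\delta>0$ with $\operatorname{sign}(w)\Delta(w_0,w,r)\ge\delta$ whenever $r\in I'$, $|w_0-c|\le\epsilon$ and $0<|w|\le\epsilon$.

For small $\rho$, Eq. (8) shows that $w_i$ moves by less than $\zeta/2$ before time $T$. Afterwards, $|w_i|$ increases at rate at least $\mu_i\delta/2$ whenever it lies in $(0,\epsilon]$. Both conclusions follow. ∎

**Proof of Theorem 5.3.** Call a candidate *joint* if one parent has feature 1 and the other has feature 2. Then $\phi=u(1-u)\le\frac14$ on joint candidates, and $\phi=0$ on all other candidates and on raw samples. Write $G_f(\phi)=G^\sigma-G^y$ for the prediction and label parts of (2). Both are nonnegative.

A draw contains a joint candidate with probability at most $2p\mu_1\mu_2$. Given the features, it contains a click with probability at most $(p+1)Kq$. With $C_1=2p(p+1)K$, every selection rule therefore satisfies

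$$G^y\le C_1q\mu_1\mu_2. \tag{9}$$

Let $\mathcal E$ be the event that the anchor has feature 1, partner 1 is the only partner with feature 2, and no parent other than partner 1 clicks. For small $q$, $\Pr(\mathcal E)\ge\mu_1\mu_2/2$. Given $\mathcal E$, partner 1 clicks with probability between $q/K$ and $Kq$.

*The upward drift.* Let $0\le W\le L-C$. For large $C$, every score is at most $B-C/4<z^*$, so every prediction is below $\frac14$. Suppose that $\mathcal E$ occurs, partner 1 clicks and $u_1\ge\frac14$. Then candidate 1 is the only one with positive saliency. Its label is at least $\frac14$, and its value of $\phi$ is at least $\frac3{16}$. Hence

$$G^y\ge\frac{3}{256K}\,q\mu_1\mu_2. \tag{10}$$

To bound $G^\sigma$, split the draws containing a joint candidate into three classes.

1. Draws with a click contribute at most $C_1e^{B-C/4}q\mu_1\mu_2$.
2. Click-free draws in which every candidate is joint have probability at most $\mu_1\mu_2^p+\mu_2\mu_1^p\le2q\mu_1\mu_2$. They contribute at most $2e^{B-C/4}q\mu_1\mu_2$.
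3. In the remaining draws, the lowest score is selected, and some non-joint candidate has score at most $\ln q+B$. The selected candidate thus has $\sigma(f)\le qe^B$ and $W\phi\le2B$. If $W\ge C$, these draws contribute at most $(4pBe^B/C)\,q\mu_1\mu_2$.

For large $C$, the total is less than half the right side of (10). This proves the first inequality in (a).

*The downward drift.* Let $W\ge L+C$. Suppose that $\mathcal E$ occurs without a click and $(\frac12-u_1)^2\le1/(L+C)$. Since $u_1(1-u_1)=\frac14-(\frac12-u_1)^2$, candidate 1 has score at least $C/4-B-1>0$. All other scores are negative, so it is selected. Thus $G^\sigma$ is at least an absolute constant times $\mu_1\mu_2/\sqrt{L+C}$. For small $q$ this exceeds $(C_1+1)q\mu_1\mu_2$, and (9) completes (a).

*Other selection rules.* Let $W\ge C$. If $\mathcal E$ occurs without a click and $u_1\ge\frac14$, candidate 1 has score at least $\ln q-B+3C/16$. For large $C$, it is the unique highest score. For small $q$, it follows that $G^\sigma$ is at least an absolute constant times $p^{-1}e^{3C/16-B}q\mu_1\mu_2$. Taking $C$ large and using (9) proves (b). ∎

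The remaining proofs need the limiting distribution of clicks. Let $u$ be uniform on $[0,\frac12]$ and $u_{\min}=\min_ju_j$. Define a measure $\omega$ on $[0,\frac12]$ by

$$\int\psi\,d\omega=\psi(0)+\mathbb E[(1-u_{\min})\psi(u_{\min})]+p\,\mathbb E[u\,\psi(u)].$$

It has mass $2a$ and a positive density on $(0,\frac12)$.

**Lemma 7.1.** Let the parents' features be distributed by a measure $M$ of bounded mass that is symmetric in the partners, and let the labels be independent Bernoulli$(q)$. Suppose that all scores are within a fixed $B$ of $\ln q$. For bounded $g$, as $q\to0$,

$$\frac1q\,\mathbb E_M\big[y^0g(x^0)+\tilde y^Jg(\tilde x^J)\big]=\int\mathbb E_M\,g\big((1-u)x^0+ux^1\big)\,\omega(du)+o(1).$$

The error depends only on $p$, $B$ and the bounds on $g$ and $M$.

*Proof.* Draws without clicks contribute nothing, and draws with two or more clicks have probability $O(q^2)$. With exactly one click, the largest label is almost surely unique. Since $s/\ln(1/q)=\tilde y+o(1)$ uniformly, that candidate is selected with probability $1-o(1)$. A clicking anchor gives the first two terms of $\omega$, and the $p$ possible clicking partners give the third. ∎

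**Proof of Theorem 5.4.** Let $\mathcal H$ be the space of polynomials spanned by $1$, the $x_i$, and the $x_ix_j$ with $i<j$. Give it the Euclidean norm of the coefficients. Every element is an FM when $d\ge m$: add a large multiple of the identity to its matrix of pairwise coefficients and factorize.

*Step 1: Decomposition.* Let $\mathcal N\subset\mathcal Z$ be the subspaces vanishing on $\mathcal A$ and on the affine hull $\mathcal A_0$ of $S_0$, respectively. Let $\mathcal H_0=\mathcal Z^\perp$, and let $\mathcal H_1$ be the orthogonal complement of $\mathcal N+\mathbb R\phi$ in $\mathcal Z$. Modulo $\mathcal N$, which affects nothing, every model is uniquely

$$f=\ln q+h_0+h_1+W\phi,\qquad h_k\in\mathcal H_k .$$

A quadratic that vanishes on all segments between points of a finite set vanishes on its affine hull. Indeed, it is a quadratic form in barycentric coordinates, and its values at the points and their midpoints determine every coefficient. Hence a nonzero $g\in\mathcal H_0$ is nonzero on some segment within $S_0$.

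By (6), $\mathcal A_0=\mathcal A\cap\{x_1=x_2=0\}$. So each $g\in\mathcal Z$ equals $x_1g_1+x_2g_2$ on $\mathcal A$, with $g_1,g_2$ affine. Suppose that $g$ vanishes on all segments from $S_0$ to $S_1\cup S_2$. Then $g_1$ vanishes on the affine hull of $S_0\cup S_1$, which is $\mathcal A\cap\{x_2=0\}$. Thus $g_1$ is a multiple of $x_2$ on $\mathcal A$, and likewise $g_2$ is a multiple of $x_1$. This gives $g\in\mathcal N+\mathbb R\phi$. Hence a nonzero $g\in\mathcal H_1$ is nonzero on one of those segments.

*Step 2: The click terms.* A draw has *type $k$* if exactly $k$ parents lie outside $S_0$. Let $M_0$ be the conditional law of type 0. Let $M_1$ be the sum of the conditional laws of type 1, over the position of the outside parent and its distribution $P_1$ or $P_2$. Let $G^k_f$ denote (2) integrated against $M_k$. For unit vectors $g$,

$$G_f(g)=G_f^0(g)+O(\mu)\ \ (g\in\mathcal H_0),\qquad G_f(g)=\mu G^1_f(g)+O(\mu^2)\ \ (g\in\mathcal H_1), \tag{11}$$

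uniformly in $f$. By Lemma 7.1, when $f-\ln q$ is bounded on these draws, the label part of $G^k_f(g)/q$ tends to $\nu_k(g)$, where

$$\nu_0(g)=\int\mathbb E_{x,x'\sim P_0}\,g((1-u)x+ux')\,\omega(du),$$

$$\nu_1(g)=\sum_{i=1,2}\int\mathbb E_{x\sim P_i,\,x'\sim P_0}\big[g((1-u)x+ux')+g(ux+(1-u)x')\big]\,\omega(du).$$

Let $T_0$ be the union of the segments within $S_0$. Let $T_1$ be the union of the half-segments that start in $S_1\cup S_2$ and point toward $S_0$. We claim that for nonzero $g\in\mathcal H_k$,

$$\max_{T_k}g\le0\quad\Longrightarrow\quad\nu_k(g)<0 .$$

For $k=0$, this follows from Step 1 and the positive density of $\omega$. For $k=1$, write $g(zx+(1-z)x')=z\,\psi(z)$ with $\psi$ affine. The hypothesis says that $\psi\le0$ on $[\frac12,1]$. The bracket in $\nu_1$ equals

$$(1-u)\psi(1-u)+u\psi(u)=\psi\big((1-u)^2+u^2\big),$$

and $(1-u)^2+u^2\in[\frac12,1]$. The bracket is therefore nonpositive, and negative for almost every $u$ unless $\psi\equiv0$. By Step 1, $\psi\not\equiv0$ on some segment, which proves the claim.

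By compactness, there is $\delta>0$ such that every unit $g\in\mathcal H_k$ satisfies $\max_{T_k}g\ge\delta$ or $\nu_k(g)\le-\delta$.

*Step 3: The rest of the model stays bounded.* Let $h_k=Rg$ with $\|g\|=1$. On draws of type $k$ we have $f=\ln q+h'+Rg$, where $h'=0$ for $k=0$ and $h'=h_0$ for $k=1$. Suppose that $|h'|\le B'$. For fixed $R$, as $q\to0$,

$$\frac{\sigma(f)\,g}{q}=g\,e^{h'+Rg}+o(1),\qquad g\,e^{h'+Rg}\ge-\frac{e^{B'}}{R}.$$

If $\nu_k(g)\le-\delta$, this gives $G^k_f(g)/q\ge\delta-O(e^{B'}/R)-o(1)$.

Otherwise $\max_{T_k}g\ge\delta$. The supports are finite and unit vectors $g$ are uniformly Lipschitz. So there is an event of measure at least some fixed $\delta'>0$ on which *all* $p$ candidates have $g\ge\delta/2$. Whatever is selected, this event contributes at least $\frac12\delta'\delta e^{R\delta/2-B'}-o(1)$. The other terms are at least $-O(1+e^{B'}/R)$.

In either case, a large fixed $R$ gives $G_f^k(g)\ge\delta q/2$ for small $q$. Choose such an $R_0$ for $k=0$. Then choose $R_1$ for $k=1$, with $B'$ determined by $\|h_0\|\le R_0$. By (11), for small $q$ and then small $\mu$,

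$$G_f(h_k)>0\quad\text{whenever }\|h_k\|=R_k\text{ and }\|h_{1-k}\|\le R_{1-k}. \tag{12}$$

This holds for every $W$ and every tie-breaking rule.

*Step 4: A trapping region.* If $\|h_k\|\le R_k$ for both $k$, then $|h_0+h_1|\le B$ on $[0,1]^m$, with $B$ independent of $q$ and $\mu$. Take $C$ from Theorem 5.3 with $K=1$, and set

$$\mathcal K=\{\|h_0\|\le R_0,\ \|h_1\|\le R_1,\ C\le W\le L+C\}.$$

When coefficients are trained directly, $\frac{d}{dt}\frac12\|h_k\|^2=-G_f(h_k)$, and $\dot W$ is a fixed positive multiple of $-G_f(\phi)$. By (12) and Theorem 5.3, every velocity points strictly inward on the boundary of $\mathcal K$. By upper semicontinuity, the same holds uniformly near the boundary. Trajectories therefore remain in $\mathcal K$. By Theorem 5.3, $W$ enters $[L-C,L+C]$ in finite time and stays there. Since $\phi=0$ on the data and $\phi(x^*)=1$, this gives (7).

For small $\eta>0$, the correspondence $f\mapsto f+\eta\cdot\{\text{velocities at }f\}$ maps $\mathcal K$ into itself. It is upper semicontinuous with nonempty compact convex values, so Kakutani's theorem gives a fixed point. At that point $G_f$ vanishes on $\mathcal H$ for some tie-breaking rule, and (7) holds. Every component of $\nabla_\theta f$ lies in $\mathcal H$, so any factorization of this point is an equilibrium of SMFM.

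For MixFM, $\mathbb E[\tilde y\mid\tilde x]=q$. The constant $\sigma^{-1}(q)$ is therefore optimal, and by strict convexity of the loss every minimizer equals it on all segments. By Step 1, it equals that constant on $\mathcal A$. ∎

**Proof of Theorem 5.5.** Write $W=\langle v_1,v_2\rangle$. We choose a small $\delta>0$, then $q$, and then $\mu$.

As in the proof of Theorem 5.2, the intercept settles arbitrarily close to $c$ in a time independent of $\mu$. The other parameters move by $O(\mu)$ meanwhile. From then on, $e^{w_0}=aq(1+o(1))$.

We evaluate $\Delta$ in (8). Its label part is $2aq+o(q)$ by Lemma 7.1. In its prediction part, draws with clicks contribute $O(q^2)$, and click-free draws select the lowest score. Put $\lambda_-=1-\max_ju_j$ and $\lambda_+=1-u_{\min}$. Uniformly on compact sets of nonzero $w$,

$$\frac{\Delta}{aq}\to\Psi(w)=\begin{cases}2-e^w-\mathbb E[\lambda_-e^{w\lambda_-}],&w>0,\\[2pt] 2-e^w-\mathbb E[\lambda_+e^{w\lambda_+}]-p\,\mathbb E[ue^{wu}],&w<0.\end{cases}$$

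Both branches are strictly decreasing. The first has a zero $w^+\in(0,\ln2)$. For $p=10$, the second has a zero $w^-\in(-1.8,-0.5)$, because

$$\Psi(-1.8)\ge2-0.166-0.205-1.405>0,\qquad \Psi(-0.5)\le2-4.45e^{-0.5}<0 .$$

Thus, after a time $O(1/\mu)$, both $w_1$ and $w_2$ stay within $\delta$ of $w^+$ in case (a), or of $w^-$ in case (b).

The embeddings obey $\dot v_1=-G_f(\phi)v_2$ and $\dot v_2=-G_f(\phi)v_1$, with $|G_f(\phi)|\le2p\mu^2$. They move by only $O(\mu)$ during that time, so $W$ keeps its sign. Moreover,

$$\dot W=-(\|v_1\|^2+\|v_2\|^2)\,G_f(\phi),\qquad \|v_1\|^2+\|v_2\|^2\ge2|W|. \tag{13}$$

(a) Theorem 5.3 now applies with $K=1$ and $B=1+\ln a$. We extend its upward drift to $0\le W\le C$. Only the third class of draws used the assumption $W\ge C$.

In that class, a joint candidate has score at least $w_0+w^+-\delta$. A candidate with partner $0$ has score at most $w_0+(1-u_j)(w^++\delta)$. A joint candidate can therefore win only if some $u_j\le2\delta/w^+$ or a further partner is nonzero. Its prediction is still at most $qe^B$. The class contributes $O(\delta+\mu)q\mu^2$, which is negligible compared with (10).

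Hence $G_f(\phi)$ is negative and bounded away from zero on $0\le W\le L-C$. By (13), $W$ enters $[L-C,L+C]$ and stays there. This gives

$$f(1,1)=\ln q+L+O(1)=3\ln(1/q)+O(1).$$

(b) Take $\delta<|W(0)|/2$ and consider $-\delta\le W\le0$. Suppose that a click-free draw has one joint candidate and all other partners equal to $0$. The joint candidate has the lowest score unless some $u_j\le2\delta/|w^-|$. Since $\mathbb E[u(1-u)]=\frac16$,

$$\frac{G^\sigma}{2q\mu^2}\ge\frac{10\,a\,e^{w^-}}{6}-O(\delta)-o(1)>0.6,$$

using $a>2.227$ and $e^{w^-}>0.165$.

Next apply Lemma 7.1 to the draws containing a joint candidate, with their law divided by $\mu^2$. This gives

$$\frac{G^y}{2q\mu^2}=\int u(1-u)\,\omega(du)+o(1)\le\frac1{22}+\frac{50}{96}+o(1)<0.58 .$$

Thus $G_f(\phi)>0$ on $-\delta\le W\le0$, and $W$ remains negative by (13). Finally,

$$\sigma(f(1,1))\le(1+o(1))\,aq\,e^{2w^-+2\delta}<q,$$

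because $w^-<-0.5$ and $a/e<0.82$. ∎

## References

[1] C. Wu, D. Lian, Y. Ge, M. Zhou, E. Chen, and D. Tao, "Boosting factorization machines via saliency-guided Mixup," arXiv:2206.08661, 2022.

[2] S. Rendle, "Factorization machines," in *ICDM*, 2010.

[3] H. Zhang, M. Cisse, Y. N. Dauphin, and D. Lopez-Paz, "mixup: Beyond empirical risk minimization," in *ICLR*, 2018.

[4] L. Carratino, M. Cissé, R. Jenatton, and J.-P. Vert, "On Mixup regularization," *JMLR*, vol. 23, 2022.

[5] L. Zhang, Z. Deng, K. Kawaguchi, A. Ghorbani, and J. Zou, "How does Mixup help with robustness and generalization?" in *ICLR*, 2021.

[6] M. Chidambaram, X. Wang, Y. Hu, C. Wu, and R. Ge, "Towards understanding the data dependency of Mixup-style training," in *ICLR*, 2022.

[7] Z. Liu, Z. Wang, H. Guo, and Y. Mao, "Over-training with Mixup may hurt generalization," in *ICLR*, 2023.

[8] D. Teney, J. Wang, and E. Abbasnejad, "Selective Mixup helps with distribution shifts, but not (only) because of Mixup," arXiv:2305.16817, 2023.

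[9] C. Gong, T. Ren, M. Ye, and Q. Liu, "MaxUp: A simple way to improve generalization of neural network training," arXiv:2002.09024, 2020.

[10] V. Shah, X. Wu, and S. Sanghavi, "Choosing the sample with lowest loss makes SGD robust," in *AISTATS*, 2020.

[11] H. Cui, F. Mignacco, and F. Mori, "Towards optimal selection schedules for online active learning," arXiv:2610.23477, 2026.

[12] J. C. Perdomo, T. Zrnic, C. Mendler-Dünner, and M. Hardt, "Performative prediction," in *ICML*, 2020.

[13] D. Fudenberg and D. K. Levine, "Self-confirming equilibrium," *Econometrica*, vol. 61, 1993.

[14] P. Jehiel and A. Satpathy, "Learning to choose with categories: Theory and an application to algorithmic prominence," arXiv:2412.09321, 2024.

[15] A. B. Owen, "Infinitely imbalanced logistic regression," *JMLR*, vol. 8, 2007.

[16] R. J. Aumann, "An elementary proof that integration preserves uppersemicontinuity," *Journal of Mathematical Economics*, vol. 3, 1976.

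[17] A. F. Filippov, *Differential Equations with Discontinuous Righthand Sides*. Kluwer, 1988.
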